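# Optimal Completion of Drifting Low-Rank Matrices in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix completion is often applied to data collected over a long period, during which the latent vectors of users and items move, each on its own schedule. We study an $n\times n$ matrix of rank $r$ observed through $N$ noisy entries at random times. We assume only that the latent vectors are bounded and have total path length at most $n\nu$. Smoothing over a common time window gives mean squared error of order $rn/N+(\nu rn/N)^{1/2}$. We show that the minimax rate is $rn/N+(\nu rn/N)^{2/3}$ up to logarithmic factors, and we construct a polynomial-time estimator that attains it whenever $\nu\ge1$ and $N\le n^4/r^2$. No eigengap, condition number or smoothness assumption is needed. For $\nu<1$, the guarantee has $\nu^{1/3}$ in place of $\nu^{2/3}$, and we prove that low-degree polynomials cannot avoid this loss over a wide range of sample sizes. In this sense, a computational gap is present under slow drift and disappears under fast drift.

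## 1 Introduction

Dynamic matrix completion is the task of estimating a time-varying low-rank matrix from noisy entries that arrive one at a time. In a recommender system, an entry is the inner product of the latent vectors of a user and an item, and both vectors change over time (Koren, 2009). The same structure appears in networks whose nodes move in a latent space. A standard description of such non-stationarity is a budget on the total amount of change (Zinkevich, 2003; Besbes et al., 2015), which covers gradual drift, jumps and short bursts.

The main difficulty is that the changes are asynchronous. If the item vectors were known and fixed, each user would pose a regression problem under a total variation constraint. The optimal error in such problems decays with exponent $2/3$, and attaining it requires a locally adaptive bandwidth (Mammen and van de Geer, 1997; Donoho and Johnstone, 1998). Here the item vectors are unknown and are also moving. An interval short enough to resolve one user's burst holds too few observations to learn them. Moreover, without an eigengap, some latent directions may be visible only during such bursts.

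Existing efficient methods mostly pool the data over a window shared by all rows and columns. Xu and Davenport (2016) formulate the problem with two moving factors and analyze local smoothing when one factor is fixed. Chen et al. (2024) combine kernel smoothing with a nuclear norm penalty for matrices that vary smoothly. Pensky and Zhang (2019) and Keriven and Vaiter (2022) smooth the adjacency matrices of block models with changing memberships. Under a path-length budget, the bias and variance bounds for a common window of length $1/K$ add up to $\nu/K+rnK/N$, which gives the exponent $1/2$. Pensky (2019) obtains minimax rates for dynamic block models, but by a search over all membership sequences. As far as we know, it has remained open whether an efficient method can reach the exponent $2/3$ when both factors move.

In this paper we show that it can. We expand the matrix in the Haar basis in time. Second moments of short-interval coefficients are then pooled over much longer windows, which yields small row and column subspaces. These subspaces need not be close to the latent factors. Their role is to remove most of the noise while losing little of the signal, after which a convex relaxation of the model is accurate enough.

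We make three contributions. First, we determine the minimax rate up to a logarithmic factor. Second, and mainly, we attain it in polynomial time for $\nu\ge1$, with the optimal dependence on $n$, $r$, $\nu$ and $N$. This lowers the sample size needed for root mean squared error $\varepsilon\ge r/n$ from order $\nu rn/\varepsilon^4$ to order $\nu rn/\varepsilon^3$, up to logarithms. Third, for $\nu<1$ we prove a low-degree lower bound that matches our upper bound in rank one, over the range stated in Theorem 3.

Several tools come from earlier work. Learning a subspace from debiased second moments follows Montanari and Sun (2018) and Kong et al. (2020). Pairing sparse noise only with incoherent directions, so that Bernstein's inequality remains effective, is used by Yuan and Zhang (2017), and by Zhang and Wang (2022) for Poisson tensors at weak intensity. Our removal of high-leverage coordinates is a variant of the outlier removal of Dunagan and Vempala (2004). The low-degree bound uses the cumulant method of Schramm and Wein (2022).

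Section 2 presents the model and the estimator, and Section 3 describes its computation. Section 4 states the results and Section 5 discusses their limits. All proofs are in the Appendix.

**Notations.** The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Projections are orthogonal, and $P^\perp=\mathrm{Id}-P$. The map $\mathcal S_\lambda$ replaces each singular value $\sigma$ of a matrix by $(\sigma-\lambda)_+$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Throughout, $1\le r\le n$, $N\ge3$ and $L=\log N$.

## 2 Proposed method

### 2.1 Drifting low-rank matrices

We observe a Poisson$(N)$ number of independent quadruples $(i,j,t,y)$. The triple $(i,j,t)$ is uniform on $[n]\times[n]\times[0,1)$, and the response $y\in[-1,1]$ has conditional mean
$$M_t(i,j)=\langle u_i(t),w_j(t)\rangle .$$
In matrix form, $M_t=U_tW_t^\top$.

We write $M\in\mathcal M(r,\nu)$ if there is a norm $|\cdot|$ on $\mathbb R^r$, with dual norm $|\cdot|_*$, such that
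$$|u_i(t)|\le1,\qquad |w_j(t)|_*\le1,\qquad \sum_i\mathrm{TV}(u_i)+\sum_j\mathrm{TV}(w_j)\le V:=n\nu .$$
Each total variation is measured in the corresponding norm. The norm is unknown, and the budget may be spread arbitrarily over rows, columns and time. The loss is
$$\mathcal L(\widehat M,M)=n^{-2}\int_0^1\|\widehat M_t-M_t\|_F^2\,dt .$$

### 2.2 Haar coefficients

Split the sample at random into $2R+1$ independent folds, where $R=\lceil24L\rceil$. Each fold has expected size $N_0=N/(2R+1)$. Put
$$p=N_0/n^2,\qquad \Phi=rn+\{r^2V(V+n)N_0\}^{1/3}.$$
If $\Phi\ge N_0$, we output zero. Assume from now on that $\Phi<N_0$.

For a dyadic interval $J$, let $h_J$ be its $L^2$-normalized Haar function. From any one fold, form
$$X_J(i,j)=p^{-1/2}\sum_{\text{observations at }(i,j)}y\,h_J(t).$$
Then $X_J=\Theta_J+Z_J$, where $\Theta_J=\sqrt p\int M_th_J(t)\,dt$ and $\mathbb EZ_J=0$.

A *level* consists of the $m$ dyadic intervals of length $1/m$. Its expected numbers of observations per row and per entry in one interval are
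$$d=\frac{N_0}{nm},\qquad \mu^2=\frac dn .$$
The *base level* has the largest $m$ with $m\le\Phi/(rn)$. Its value of $d$, denoted $d_0$, lies in $[rN_0/\Phi,\,2rN_0/\Phi)$. On this level we also define $X_J^0$ and $\Theta_J^0$, using $h_J^0=|J|^{-1/2}\mathbf 1_J$ in place of $h_J$.

A level is *active* if $\Phi/V<d\le d_0$. The next two subsections treat one active level.

### 2.3 Pooling second moments

A *window* is a dyadic interval $I$ that contains $B_I\ge1$ intervals $J$ of the level. For each window, start from $P=Q=0$ and perform $R$ rounds.

In each round, take two fresh folds, with coefficients $X'_J$ and $X''_J$. Put $Y'_J=P^\perp X'_JQ^\perp$ and $Y''_J=P^\perp X''_JQ^\perp$, and form the symmetric parts of
$$\sum_{J\subset I}Y_J'^\top Y''_J\qquad\text{and}\qquad\sum_{J\subset I}Y'_JY_J''^\top .\tag{1}$$
Add the top $r$ eigenvectors of the first to the range of $Q$, and those of the second to the range of $P$. Call the final projections $P_I$ and $Q_I$. All windows and levels use the same $2R$ folds.

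Next we combine the windows and separate out the coordinates of high leverage. For each $J$, let $O$ be an $n\times k$ orthonormal basis of $\sum_{I\supset J}\mathrm{range}(Q_I)$, with rows $o_j^\top$. Note that $k\lesssim rL^2$. Let $O_H$ be $O$ with the rows in $H$ set to zero. Starting from $H=\emptyset$, keep adding to $H$ any $j\notin H$ such that
$$o_j^\top(O_H^\top O_H+N^{-1}\mathrm{Id})^{-1}o_j>\mu^2.\tag{2}$$

When none remains, let $Q'_J$ project onto the left singular vectors of $O_H$ with singular value at least $N^{-1/2}$. Set $\bar Q_J=\mathrm{Id}_H+Q'_J$, where $\mathrm{Id}_H$ projects onto the coordinates in $H$. Construct $\bar P_J$ from the $P_I$ in the same way. These define two complementary projections on matrices,
$$\mathcal T_J^\perp F=\bar P_J^\perp F\bar Q_J^\perp,\qquad \mathcal T_JF=F-\mathcal T_J^\perp F .$$

### 2.4 Constrained least squares

Let $b=\max\{1,rVN_0/\Phi^2\}$. For a family $F=(F_J)$ of $n\times n$ matrices, define
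$$\Omega_1(F)=\sum_{J,i}\max_j|F_J(i,j)|,\qquad \Omega_2(F)=\inf\Big\{\sum_{I:\,B_I\le b}\|F^{(I)}\|_*:\ F=\sum_{I:\,B_I\le b}F^{(I)}\Big\}.$$
Here $F^{(I)}$ is supported on the intervals $J\subset I$, and its blocks are stacked into an $nB_I\times n$ matrix. Let
$$\mathcal K_0=\{F:\ \Omega_1(F)\le\mu V,\ \ \Omega_2(F)\le C_1L\Phi/\sqrt n\},\qquad \mathcal K=\{(F_J+F_J'^\top)_J:\ F,F'\in\mathcal K_0\}.$$

Using the last fold, compute
$$\widetilde\Theta\in\arg\min_{F\in\mathcal K}\sum_J\|\mathcal T_J(X_J-F_J)\|_F^2,\qquad \widehat\Theta_J=\mathcal T_J\widetilde\Theta_J+\mathcal S_\lambda(\mathcal T_J^\perp X_J).\tag{3}$$
Here $\lambda=C_2L\sqrt n$, and $C_1,C_2$ are sufficiently large absolute constants.

## 3 Computation

**Algorithm 1.**

1. On the base level, compute $\widehat\Theta^0_J=\mathcal S_\lambda(X_J^0)$ from the last fold.
2. On each active level, construct the projections by (1) and (2), and then compute $\widehat\Theta_J$ by (3).
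3. Return
$$\widehat M_t=p^{-1/2}\Big\{\sum_{\text{base }J}\widehat\Theta_J^0h_J^0(t)+\sum_{\text{active }J}\widehat\Theta_Jh_J(t)\Big\},$$
with entries clipped to $[-1,1]$.

There are $O(L)$ active levels, each with at most $2N$ windows. The minimization in (3) is a semidefinite program of polynomial size, and it suffices to solve it to additive accuracy one. All other steps are standard linear algebra. The running time is therefore polynomial in $n$ and $N$.

**Remark 1.** The parameters $r$ and $\nu$ need not be known. Run the algorithm on half of the data for every $r\le n$ and every dyadic $V\in[1/N,N]$, and select by squared error on the other half. This changes the risk by a constant factor and an additive $O(\log(nN)/N)$ (Györfi et al., 2002, Theorem 7.1).

## 4 Theory

### 4.1 The minimax rate

**Theorem 1.** Let $\psi=\min\{1,\ rn/N+(\nu rn/N)^{2/3}\}$. Then
$$\psi\ \lesssim\ \inf_{\widehat M}\ \sup\ \mathbb E\,\mathcal L(\widehat M,M)\ \lesssim\ L\psi ,$$
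where the supremum is over $M\in\mathcal M(r,\nu)$ and the response distributions of Section 2.1.

The upper bound in Theorem 1 uses exhaustive search. It serves as the benchmark for Algorithm 1.

### 4.2 Error analysis of the proposed estimator

**Theorem 2.** Suppose $N\le(1+\nu)n^4/r^2$. For every $M\in\mathcal M(r,\nu)$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal L(\widehat M,M)\ \lesssim\ L^6\left\{\frac{rn}N+(\nu^{1/3}+\nu^{2/3})\Big(\frac{rn}N\Big)^{2/3}\right\}.$$

**Corollary 1.** Under the same condition, the minimax rate is attained in polynomial time, up to a factor $O(L^6)$, whenever $\nu\ge1$ or $\nu\le rn/N$.

The condition on $N$ always holds when $N\le n^2$. For bounded rank, it allows order $n^2$ observations of every entry.

Theorem 2 rests on two propositions, one for each term of $\widehat\Theta_J$. Let $s_I$ be the total variation of all $2n$ paths inside $I$. Under the assumptions of Theorem 2, both propositions hold on all active levels with probability $1-O(N^{-5})$.

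**Proposition 1.** Every window satisfies
$$\sum_{J\subset I}\|P_I^\perp\Theta_JQ_I^\perp\|_F^2\ \lesssim\ L^2rn\sqrt{B_I}+\mu^2s_I^2.\tag{4}$$
Moreover, $\sum_J\|\mathcal S_\lambda(\mathcal T_J^\perp X_J)-\mathcal T_J^\perp\Theta_J\|_F^2\lesssim L^3\Phi$.

**Proposition 2.** We have $\Theta\in\mathcal K$ and $\sum_J\|\mathcal T_J(\widetilde\Theta_J-\Theta_J)\|_F^2\lesssim L^{7/2}\Phi$.

Inequality (4) explains the gain from pooling. Treating the $B_I$ intervals separately would cost $rnB_I$, whereas their pooled second moments cost $rn\sqrt{B_I}$. The bias involves only entries whose row and column both move within the window, so it is quadratic in $s_I$.

**Remark 2.** Zero responses do not enter $X_J$. Theorem 2 therefore also covers directed networks whose edges arrive as Poisson processes with intensities $Nn^{-2}M_t(i,j)$. A block model with $r$ communities, a fixed connectivity matrix in $[0,1]^{r\times r}$ and $S$ membership switches has $V\le3S$ under the $\ell_1$ norm. For $S\ge n$, the error is of order $(rS/N)^{2/3}$ up to logarithms, with no assumption on community sizes or separation.

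### 4.3 A computational barrier under slow drift

Consider binary responses $y\in\{-1,1\}$. An estimator has *degree $D$* if each $\widehat M_t(i,j)$ is a polynomial of degree at most $D$ in the responses. Its coefficients may depend arbitrarily on $(i,j,t)$ and on all the observed positions and times. Lower bounds for polylogarithmic $D$ are standard evidence of computational hardness, although they do not prove it.

**Theorem 3.** Let $n$ be sufficiently large, $n/N\le\nu\le1$, $N\le\nu^2n^{5/2}$ and $1\le D\le n^{1/4}$. Every estimator of degree $D$ satisfies
$$\sup_{M\in\mathcal M(1,\nu)}\mathbb E\,\mathcal L(\widehat M,M)\ \gtrsim\ D^{-3}\,\nu^{1/3}(n/N)^{2/3}.$$

Table 1 summarizes the results. Theorem 3 concerns its middle row.

| Drift | Common window | Algorithm 1 | Minimax |
|---|---|---|---|
| $\nu\le x$ | $x$ | $x$ | $x$ |
| $x<\nu<1$ | $(\nu x)^{1/2}$ | $\nu^{1/3}x^{2/3}$ | $(\nu x)^{2/3}$ |
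| $1\le\nu\le1/x$ | $(\nu x)^{1/2}$ | $(\nu x)^{2/3}$ | $(\nu x)^{2/3}$ |

*Table 1: Error bounds up to logarithmic factors, with $x=rn/N\le1$ and $N$ as in Theorem 2.*

## 5 Discussion

When the average latent vector travels at least a constant distance, unknown and moving factors cost only logarithmic factors over a problem in which one factor is known and fixed. This holds both statistically and computationally.

Two ranges are not settled here. Theorem 2 does not cover $N>(1+\nu)n^4/r^2$. For $rn/N<\nu<1$, the matching low-degree bound is limited to bounded rank and $N\le\nu^2n^{5/2}$. The estimator also uses the whole record, and a version that forecasts from past data alone would be of interest.

## Appendix

### A.1 Preliminary lemmas

We have $\Phi^3\ge r^2V(V+n)N_0$ and $\Phi<N_0$, so $\Phi\ge rV$. Hence $d\ge r$ on the base level and on every active level, and in particular $1/\mu\le\sqrt n$. On active levels,
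$$V\sqrt{rd_0}\lesssim\Phi,\qquad \sqrt{rVnd_0}\lesssim\Phi,\qquad rn\sqrt m\le\Phi,\qquad rb\le\min(n,d).\tag{5}$$
The first two follow from $d_0\le2rN_0/\Phi$, and the third from $m\le N_0V/(n\Phi)$. For the last, $r^2VN_0/\Phi^2$ is at most $\Phi/V<d$. It is also at most $\{r^2N_0/(V+n)\}^{1/3}\le n$. This is the only use of the upper bound on $N$.

**Lemma 1.** Fix a fold and either the base level or an active level. For deterministic matrices $A_J,\Gamma_J$ with dimensions at most $N$, put
$$\sigma^2=\max\Big\{\Big\|\sum_J\|\Gamma_J\|_F^2A_JA_J^\top\Big\|,\ \Big\|\sum_J\|A_J\|_F^2\Gamma_J^\top\Gamma_J\Big\|\Big\},\qquad \omega=\frac1\mu\max_{J,i,j}\|A_Je_i\|\,\|e_j^\top\Gamma_J\| .$$
Then $\|\sum_JA_JZ_J\Gamma_J\|\lesssim L(\sigma+\omega)$ with probability at least $1-N^{-10}$. The same holds with $h_J^0$ in place of $h_J$.

*Proof.* An observation with $t\in J$ contributes $p^{-1/2}yh_J(t)A_Je_ie_j^\top\Gamma_J$, which has norm at most $\omega$. Its two second-moment matrices, integrated against the intensity, have norm at most $\sigma^2$. Replace the fold by $K$ independent observations, each present with probability $N_0/K$. The matrix Bernstein inequality (Tropp, 2012) bounds the probability that the centered sum has norm above $z$ by $2N\exp\{-z^2/(2\sigma^2+4\omega z/3)\}$. Let $K\to\infty$. ∎

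In particular, for any deterministic projections $\Pi_J,\Pi'_J$,
$$\|Z_J\|\le\lambda,\qquad \big\|(\Pi_JZ_J\Pi'_J)_{J\subset I}\big\|\lesssim L\Big(n+\sum_{J\subset I}\operatorname{tr}\Pi_J\Big)^{1/2},\tag{6}$$
where the blocks are stacked vertically.

Below, Lemma 1 and a Poisson tail bound are used $O(NL^3)$ times, always conditionally on the other folds. We work on the event that all these bounds hold, which has probability $1-O(N^{-5})$.

**Lemma 2.** If $\|Z\|\le\lambda$, then $\|\mathcal S_\lambda(\Theta+Z)-\Theta\|_F^2\lesssim\|\Theta\|_F^2$. If also $\operatorname{rank}(\Theta-E)\le2r$, the same error is $\lesssim r\lambda^2+\lambda\|E\|_*$.

*Proof.* By Theorem 1 of Koltchinskii et al. (2011), the error is at most $\inf_A\{\|A-\Theta\|_F^2+C\lambda^2\operatorname{rank}A\}$. This is $\lesssim\sum_l\min\{\sigma_l(\Theta)^2,\lambda^2\}$. Now use $\sigma_{l+2r}(\Theta)\le\sigma_l(E)$. ∎

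Let $t_I$ be the left endpoint of $I$. Let $\alpha_i(I)\le2$ and $\beta_j(I)\le2$ be the diameters of the paths $u_i$ and $w_j$ on $I$. The values $s_I$ sum to at most $V$ over disjoint intervals. For disjoint intervals $J\subset I$,
$$\sum_J\Big\{\sum_i\alpha_i(J)^2+\sum_j\beta_j(J)^2\Big\}\le2s_I.\tag{7}$$

Write $[f]_J=\sqrt p\int f_th_J(t)\,dt$. In any norm, $[f]_J$ is bounded by $\mu\sup_{t\in J}\|f_t\|$. Since $\int h_J=0$, it is also bounded by $\mu\sup_{t\in J}\|f_t-f_{t_J}\|$.

**Lemma 3.** For $J\subset I$, let $E_{J,I}=[(U_t-U_{t_I})(W_t-W_{t_I})^\top]_J$.

- (a) $\Theta_J-E_{J,I}$ is the sum of a matrix with column space in $\mathrm{range}(U_{t_I})$ and a matrix with row space in $\mathrm{range}(W_{t_I})$.
- (b) $\|E_{J,J}\|_*\le\mu\sqrt r\,s_J$.
- (c) $\sum_{J\subset I}\|E_{J,I}\|_F^2\lesssim\mu^2s_I^2$.
- (d) $\sum_J\|\Theta_J\|_F^2\le4dV$ on every level.

Parts (a) and (b) also hold with $h_J^0$ in place of $h_J$.

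*Proof.* Part (a) follows by expanding the product. For (b), the matrix inside the bracket has rank at most $r$ and entries bounded by $\alpha_i(J)\beta_j(J)$, so its Frobenius norm is at most $s_J$ by (7). Parts (c) and (d) follow from (7) and the bounds
$$|E_{J,I}(i,j)|\le\mu\{\alpha_i(J)\beta_j(I)+\alpha_i(I)\beta_j(J)\},\qquad |\Theta_J(i,j)|\le\mu\{\alpha_i(J)+\beta_j(J)\}.\qquad∎$$

**Lemma 4.** The matrix $\bar Q_J$ is a projection, and
$$|H|\mu^2\lesssim rL^3,\qquad \max_j\|Q'_Je_j\|^2\le2\mu^2,\qquad \|\bar Q_J^\perp Q_I\|\le N^{-1/2}\quad\text{for all }I\supset J.$$
The same statements hold for $\bar P_J$.

*Proof.* Each step of (2) multiplies $\det(O_H^\top O_H+N^{-1}\mathrm{Id})$ by at most $1-\mu^2\le e^{-\mu^2}$. This determinant starts at $(1+N^{-1})^k$ and never falls below $N^{-k}$. Hence $|H|\mu^2\le k\log(N+1)$.

At termination, $Q'_J\preceq2O_H(O_H^\top O_H+N^{-1}\mathrm{Id})^{-1}O_H^\top$, and the right side has diagonal entries at most $2\mu^2$. The range of $Q'_J$ is supported off $H$, so $\bar Q_J$ is a projection. Finally, $\bar Q_J^\perp O=(Q'_J)^\perp O_H$ has norm at most $N^{-1/2}$. ∎

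### A.2 Proof of Proposition 1

*Step 1: second moments.* Fix a window and a round, and condition on the earlier folds. Let $Y_J=P^\perp\Theta_JQ^\perp$ and $G=\sum_{J\subset I}Y_J^\top Y_J$. The first matrix in (1) equals
$$G+\sum_JY_J^\top Z''_JQ^\perp+Q^\perp\sum_JZ_J'^\top Y_J+Q^\perp\Big(\sum_JZ_J'^\top P^\perp Z''_J\Big)Q^\perp .$$

Apply Lemma 1 with $A_J=(G+\mathrm{Id})^{-1/2}Y_J^\top$ and $\Gamma_J=\mathrm{Id}$, so that $\sigma,\omega\le\sqrt n$. For every unit vector $x$, the quadratic form of each of the two middle terms is then at most
$$CL\sqrt{n(x^\top Gx+1)}\le\tfrac14x^\top Gx+C'L^2n$$
in absolute value.

For the last term, condition on $Z'$ and take $A_J=Z_J'^\top P^\perp$. By (6), $\sigma^2\lesssim L^2n^2B_I$ and $\omega\lesssim Ln$. The symmetrized matrix $\widehat G$ therefore satisfies
$$\tfrac12G-\tau\,\mathrm{Id}\preceq\widehat G\preceq\tfrac32G+\tau\,\mathrm{Id},\qquad \tau=CL^2n\sqrt{B_I}.\tag{8}$$
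The second matrix in (1) obeys the same bounds with $G'=\sum_JY_JY_J^\top$ in place of $G$.

*Step 2: contraction.* Let $e=\sum_J\|Y_J\|_F^2$ and $\eta=\sum_J\|E_{J,I}\|_F^2$. Let $\Pi$ and $\Pi'$ project onto the ranges of $P^\perp U_{t_I}$ and $Q^\perp W_{t_I}$. Lemma 3(a) gives $\|\Pi^\perp Y_J\Pi'^\perp\|_F\le\|E_{J,I}\|_F$, and so
$$e\le\operatorname{tr}(\Pi G')+\operatorname{tr}(\Pi'G)+\eta .$$

Suppose $e\ge\max(2\eta,32r\tau)$. Then for one of $G$ and $G'$, say $G$, the top $r$ eigenvalues sum to at least $e/4$. By (8), the projection $\widehat Q$ onto the top $r$ eigenvectors of $\widehat G$ satisfies
$$\operatorname{tr}(\widehat QG)\ge\tfrac23(e/8-2r\tau)\ge e/24 .$$
The round therefore reduces $e$ to at most $23e/24$. The quantity $e$ never increases, and initially $e\le N_0$. After $R$ rounds, $e\le\max(2\eta,32r\tau,1)$. Lemma 3(c) now gives (4).

*Step 3: choice of windows.* Call a window *calm* if $\mu^2s_I^2\le rn\sqrt{B_I}$. Let $B^*=\min\{m,(d_0/d)^2\}$. Let $\mathcal I$ consist of the maximal calm windows among those with $B_I\le B^*$. These windows are disjoint, and we claim that
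$$\sum_{I\in\mathcal I}rn\sqrt{B_I}\lesssim L\Phi.\tag{9}$$

The windows with $B_I=B^*$ contribute at most
$$\frac{rnm}{\sqrt{B^*}}=\max\{rn\sqrt m,\ rN_0/d_0\}\le\Phi .$$
Any other $I\in\mathcal I$ has a parent $I^+$ that is not calm and has $B_{I^+}\le B^*$. Hence
$$rn\sqrt{B_I}\le\mu s_{I^+}\big(rn\sqrt{B_{I^+}}\big)^{1/2}\le s_{I^+}\sqrt{rd_0}.$$
Each parent is counted at most twice, and there are $O(L)$ window lengths. Thus (5) proves (9).

Now let $J\subset I\in\mathcal I$. Write $\Theta_J=P_I^\perp\Theta_JQ_I^\perp+P_I\Theta_J+P_I^\perp\Theta_JQ_I$. By Lemma 4,
$$\|\mathcal T_J^\perp\Theta_J\|_F\le\|P_I^\perp\Theta_JQ_I^\perp\|_F+2N^{-1/2}\|\Theta_J\|_F .$$
Also $\|\mathcal T_J^\perp Z_J\|\le\lambda$ and $\sum_J\|\Theta_J\|_F^2\le N_0$. The first bound of Lemma 2, together with (4) and (9), shows that these intervals contribute $O(L^3\Phi)$.

Every remaining $J$ is itself not calm, so $rn\le s_J\sqrt{rd}$. By Lemma 3(a,b) and the second bound of Lemma 2, its error is
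$$\lesssim r\lambda^2+\lambda\mu\sqrt r\,s_J\lesssim L^2s_J\sqrt{rd}.$$
By (5), these errors sum to $O(L^2\Phi)$. ∎

### A.3 Proof of Proposition 2

*Step 1: feasibility.* We have $\Theta_J=F_J+F_J'^\top$, where
$$F_J=[(U_t-U_{t_J})W_t^\top]_J,\qquad F'_J=[(W_t-W_{t_J})U_{t_J}^\top]_J .$$
Since $|F_J(i,j)|\le\mu\alpha_i(J)$, we have $\Omega_1(F)\le\mu V$.

Let $\bar B$ be the largest power of two not exceeding $\min(b,m)$. Let $\bar I\supset J$ be the window with $\bar B$ intervals. For $t\in J$,
$$W_t=W_{t_{\bar I}}+\sum_{J\subset I\subsetneq\bar I}(W_{t_I}-W_{t_{I^+}})+(W_t-W_{t_J}).$$
Substituting this into $F_J$ splits $F$ into three kinds of terms.

- The last term gives $E_{J,J}$, whose nuclear norm is at most $\mu\sqrt r\,s_J$.
- The term indexed by $I$, stacked over $J\subset I$, has rank at most $r$ and entries bounded by $\mu\alpha_i(J)\beta_j(I^+)$. By (7), its nuclear norm is at most $2\mu\sqrt r\,s_{I^+}$.
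- The first term, stacked over $J\subset\bar I$, has rank at most $r$ and entries bounded by $\mu\alpha_i(J)$. Its nuclear norm is at most $\sqrt{2rds_{\bar I}}$.

The first two kinds sum to $O(L\mu\sqrt r\,V)$, which is $O(L\Phi/\sqrt n)$ by (5). By Cauchy–Schwarz, the third kind sums to at most $(2rdVm/\bar B)^{1/2}$. If $\bar B=m$, this is $O(\Phi/\sqrt n)$ by (5). Otherwise $\bar B>b/2$, and it is at most $\{4rVN_0/(nb)\}^{1/2}\le2\Phi/\sqrt n$.

Hence $F\in\mathcal K_0$. The same argument applies to $F'$, with the two factors exchanged and without the last term. So $\Theta\in\mathcal K$.

*Step 2: projected noise.* Because $\Theta$ is feasible,
$$\sum_J\|\mathcal T_J(\widetilde\Theta_J-\Theta_J)\|_F^2\le2\sum_J\langle\mathcal T_JZ_J,\widetilde\Theta_J-\Theta_J\rangle+1 .$$
By the symmetry between rows and columns, it suffices to bound $|\sum_J\langle\mathcal T_JZ_J,F_J\rangle|$ uniformly over $F\in\mathcal K_0$. The projections are independent of the last fold, and
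$$\mathcal T_JZ_J=Z_J\bar Q_J+\bar P_JZ_J\bar Q_J^\perp.\tag{10}$$

Consider row $i$ of the first term. The number of observations in $\{i\}\times H\times J$ is Poisson with mean $|H|\mu^2\lesssim rL^3$, so it is $O(rL^3)$ with probability at least $1-N^{-10}$. Each observation contributes at most $1/\mu$ to an entry of $X_J$, and $|\Theta_J(i,j)|\le\mu$. Therefore
$$\|e_i^\top Z_J\mathrm{Id}_H\|_1\lesssim rL^3/\mu .$$
Next, Lemma 1 applies to $e_i^\top Z_JQ'_J$ with $\sigma^2\lesssim rL^2$. By Lemma 4 we have $\omega\le\sqrt2$, however small $\mu$ is. Therefore
$$\|e_i^\top Z_JQ'_J\|_1\le\sqrt n\,\|e_i^\top Z_JQ'_J\|\lesssim L^2\sqrt{rn}.$$
Since $\Omega_1(F)\le\mu V$, the first term of (10) contributes at most a constant times
$$L^3rV+L^2V\sqrt{rd}\lesssim L^3\Phi .$$

For the second term, Lemma 4 gives $\operatorname{tr}\bar P_J\lesssim rL^2+rL^3n/d$. If $B_I\le b$, the last inequality in (5) yields $\sum_{J\subset I}\operatorname{tr}\bar P_J\lesssim L^3n$. By (6), the stacked matrix $(\bar P_JZ_J\bar Q_J^\perp)_{J\subset I}$ has norm $O(L^{5/2}\sqrt n)$. By the duality of the operator and nuclear norms, this term contributes at most a constant times $\Omega_2(F)L^{5/2}\sqrt n\lesssim L^{7/2}\Phi$. ∎

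### A.4 Proof of Theorem 2

Clipping does not increase the loss. By Parseval's identity, $N_0\mathcal L(\widehat M,M)$ is thus at most the sum of the squared errors of all coefficients. These fall into three groups.

- By Lemmas 2 and 3(a,b), the coefficients $\Theta_J^0$ contribute $O(L^2\Phi+LV\sqrt{rd_0})=O(L^2\Phi)$.
- By Propositions 1 and 2, the $O(L)$ active levels contribute $O(L^{9/2}\Phi)$.
- The remaining levels have $d\le\Phi/V$ and are estimated by zero. By Lemma 3(d) and a geometric sum, they contribute at most $8\Phi$.

On the exceptional event the loss is at most $4$. Hence
$$\mathbb E\,\mathcal L(\widehat M,M)\lesssim L^{9/2}\frac{\Phi}{N_0}=L^{9/2}\left\{\frac{rn}{N_0}+\{\nu(1+\nu)\}^{1/3}\Big(\frac{rn}{N_0}\Big)^{2/3}\right\}.$$
This also holds when $\Phi\ge N_0$, since the zero estimator has loss at most one. The result follows from $N/N_0\lesssim L$. ∎

### A.5 Proof of Theorem 1

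*Lower bound.* Take $|\cdot|=\ell_\infty$ and responses in $\{-1,1\}$. For each $l\in[r]$, give $\lfloor n/r\rfloor$ columns the fixed vector $w_j=e_l$. Give the other columns the vector zero. Put
$$K=\max\big\{1,\lceil(\nu^2N/(rn))^{1/3}\rceil\big\},\qquad \delta^2=\tfrac18\min(1,rnK/N).$$
On each of $K$ equal time slots, let $u_i$ take an arbitrary value in $\{-\delta,\delta\}^r$. The total variation is at most $2\delta n(K-1)\le n\nu$.

The $rnK$ signs control disjoint parts of the design space, each with probability between $1/(2rnK)$ and $1/(rnK)$. Flipping one sign changes the law of the data by a Kullback–Leibler divergence of $O(\delta^2N/(rnK))=O(1)$. Assouad's lemma gives a risk of at least $c\delta^2\gtrsim\psi$.

*Upper bound.* We may assume $rn\le N$ and $1\le rV\le N$, since larger values make the claim trivial and a smaller $V$ can be increased. Let $\delta=(rV/N)^{1/3}$. Cut each path whenever its accumulated variation passes a multiple of $\delta$. This approximates all paths uniformly within $\delta$ by step functions with at most $2n+V/\delta$ pieces in total.

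By John's theorem, after a change of basis both unit balls lie in the Euclidean ball of radius $\sqrt r$. Round all values and breakpoints to multiples of $N^{-4}$, and clip the resulting matrices to $[-1,1]$. We obtain a finite class of log-cardinality $O(r(n+V/\delta)L)$ that approximates every $M\in\mathcal M(r,\nu)$ with loss $O(\delta^2+1/N)$. Least squares over this class has risk
$$\lesssim\delta^2+r(n+V/\delta)L/N\lesssim L\psi$$
by Theorem 7.1 of Györfi et al. (2002). ∎

### A.6 Proof of Theorem 3

*Step 1: a prior.* The sample is not split in this proof. Divide time into $m=\lceil C_0D^3(\nu N/n)^{2/3}\rceil$ equal slots, where $C_0$ is a large constant. Put $d=N/(nm)$ and $\pi=\nu/(2m)$. The assumptions give
$$\pi\gtrsim D^{-3}\nu^{1/3}(n/N)^{2/3},\qquad d\le\frac{\sqrt n}{C_0D^3},\qquad d^2m\pi^2\le\frac1{(C_0D^3)^3}.\tag{11}$$

Let the $w_j$ be independent uniform signs, constant in time. For each pair $a=(\text{row},\text{slot})$, independently let $z_a$ be zero with probability $1-\pi$ and a uniform sign otherwise. The latent value of that row on that slot is $z_a/2$.

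*Step 2: a cumulant bound.* This step is the argument of Schramm and Wein (2022). Condition on the design, and fix a target $x=z_{a_0}w_{j_0}$. An observation $e$ in cell $(a,j)$ has mean $\theta_e=z_aw_j/2$. For a set $T$ of observations, let $\kappa_T$ be the joint cumulant of $x$ and $(\theta_e)_{e\in T}$.

Generate the responses as follows. Independently let $\xi_e$ be zero with probability $1/2$ and a uniform sign otherwise. Set $y_e=\xi_e$ if $\xi_e\ne0$, and otherwise draw a sign with mean $2\theta_e$.

For $f=\sum_{|S|\le D}f_Sy^S$, put $g_T=\sum_{S\supset T}f_S\,\mathbb E\theta^{S\setminus T}$. Then $\mathbb E[f\xi^T]=2^{-|T|}g_T$. The variables $2^{|T|/2}\xi^T$ are orthonormal, so $\mathbb Ef^2\ge\sum_T2^{-|T|}g_T^2$. The moment–cumulant formula gives $\mathbb E[fx]=\sum_T\kappa_Tg_T$. By Cauchy–Schwarz,
$$\mathbb E(f-x)^2\ge\pi-\sum_{|T|\le D}2^{|T|}\kappa_T^2.\tag{12}$$

*Step 3: counting.* View $T$, together with the edge $(a_0,j_0)$, as a bipartite multigraph. By independence, $\kappa_T=0$ unless this graph is connected. By sign symmetry, $\kappa_T=0$ unless all its degrees are even. A contributing graph therefore has an Euler circuit
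$$a_0,j_0,a_1,j_1,\dots,a_{h-1},j_{h-1},a_0,\qquad 2h=|T|+1 .$$

Suppose the circuit visits $q$ distinct pairs $a$. Every product of moments in the partition formula for $\kappa_T$ is then at most $\pi^q$ in absolute value, so $|\kappa_T|\le(2h)^{2h}\pi^q$.

For a given vertex sequence, the expected number of choices of distinct observations along it is $(d/n)^{2h-1}$, by the factorial moments of the Poisson law. The sum of $\pi^{2q}$ over all vertex sequences is at most $\pi^2\{n(nm\pi^2+h)\}^{h-1}$. Averaging over the design and using $h\le D$ and (11), we obtain
$$\mathbb E\sum_{|T|\le D}2^{|T|}\kappa_T^2\le\pi^2\,\frac dn\sum_{h=1}^{D}(64D^4)^h\Big(d^2m\pi^2+\frac{Dd^2}n\Big)^{h-1}\le\pi^2$$
for $C_0$ large enough. Since $\pi\le1/2$ and the matrix entry is $x/2$, inequality (12) shows that the risk averaged over the prior is at least $\pi/8$.

*Step 4: restriction to the class.* The total variation is at most the number of nonzero $z_a$, which is binomial with mean $V/2$. The event $\mathcal B$ that this number exceeds $V$ has probability at most $e^{-V/6}$. The assumptions imply $V\ge\sqrt n$.

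Given the design and $w$, the conditional risk $\rho(z)\ge0$ is a polynomial of degree at most $2D$ in $z$. On a product space whose atoms have mass at least $\gamma$, a function of degree $k$ satisfies $\|\rho\|_4\le(\sqrt3\,\gamma^{-1/4})^k\|\rho\|_2$ (O'Donnell, 2014, Chapter 10). With $\gamma=\pi/2$ and Hölder's inequality, this gives $\|\rho\|_2\le(18/\pi)^D\,\mathbb E\rho$. For large $n$, it follows that
$$\mathbb E[\rho\mathbf 1_{\mathcal B}]\le(18/\pi)^De^{-V/12}\,\mathbb E\rho\le\tfrac12\mathbb E\rho .$$
Hence some $M\in\mathcal M(1,\nu)$ has risk at least $\pi/16$, and (11) completes the proof. ∎
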